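# Optimal sparsity of saddle points in smooth convex-concave games, a partial coloring approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse the solution of a smooth convex-concave min-max problem can be made. Over ℓ₁ balls and simplices, some pair of $k$-sparse strategies has duality gap $O(1/k)$. If the problem is strongly convex-concave with condition number $\kappa$, some pair of $O(\kappa s)$-sparse strategies has nonpositive duality gap against all $s$-sparse deviations. Both bounds are free of the dimension and optimal up to a constant, and both match the known rates for minimization. They are attained by a first-order algorithm, HRT (Halving with Random Tilts). For low rank matrices the optimal rates are instead $k^{-1/2}$ and $\kappa^2s$. We give applications to multi-task learning and policy evaluation.

## 1 Introduction

The trade-off between sparsity and accuracy is well understood for smooth convex minimization. Over an ℓ₁ ball of radius $B$, an $L$-smooth convex function has a $k$-sparse point with error $O(LB^2/k)$ [7, 17]. If the function is strongly convex with condition number $\kappa$, one can efficiently find an $O(\kappa s)$-sparse point that matches the best $s$-sparse point to any accuracy [5, 6, 14]. Neither bound involves the dimension.

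Robust learning, worst-group risk minimization and policy evaluation lead instead to problems of the form
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $f$ is convex in $x$ and concave in $y$. Let $\mathcal X_s$ and $\mathcal Y_s$ be the feasible vectors with at most $s$ nonzero entries. We measure a pair of strategies by
$$\mathrm{gap}(x,y)=\sup_{y'\in\mathcal Y}f(x,y')-\inf_{x'\in\mathcal X}f(x',y),$$
or by $\mathrm{gap}_s(x,y)$, in which $x'$ and $y'$ range only over $\mathcal X_s$ and $\mathcal Y_s$.

The two classical rates raise two questions. How small can the gap of a $k$-sparse pair be? And for which $K$ is there a $K$-sparse pair with $\mathrm{gap}_s\le0$? Such a pair proves the sparse minimax inequality
$$\inf_{x\in\mathcal X_K}\sup_{y\in\mathcal Y_s}f(x,y)\le\sup_{y\in\mathcal Y_K}\inf_{x\in\mathcal X_s}f(x,y),\tag{2}$$
which says that a larger support compensates for moving first. The sets $\mathcal X_s$ and $\mathcal Y_s$ are not convex, and (2) generally fails for $K=s$. So for games even existence is in question.

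The theory for minimization does not give the right answers. The function $\max_yf(\cdot,y)$ is nonsmooth in the first setting and has condition number of order $\kappa^2$ in the second. Accordingly, the standard sampling argument gives only $k^{-1/2}$ and $\kappa^2s$. To our knowledge, the optimal dimension-free rates were not known, and we have not found (2) studied before.

We answer both questions up to constants. First, we show that saddle points can be made as sparse as minimizers, under only a coordinatewise smoothness condition. The algorithm needs as many gradients as the extragradient method needs for a dense solution, up to logarithms. Second, we prove matching lower bounds. Third, we show that the improvement is impossible for low rank matrices, although sparsity and rank obey the same bounds in minimization [14].

| | Minimization (known) | Games, sparse | Games, low rank |
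|---|---|---|---|
| Error at sparsity or rank $k$ | $O(LB^2/k)$ | $\Theta(LB^2/k)$ | $\Theta(LB^2/\sqrt k)$ |
| Level that competes with $s$ | $O(\kappa s)$, efficiently | $\Theta(\kappa s)$ | $\Theta(\kappa^2s)$ |

### 1.1 Related Work

**Relaxed Sparsity in Minimization.** Early guarantees needed sparsity $O(\kappa s\log(1/\epsilon))$ or $O(\kappa^2s)$ [11, 17]. Liu and Barber [14] and Axiotis and Sviridenko [5, 6] reached $O(\kappa s)$. Lin, Mirrokni and Woodruff [12] showed that this exponent is optimal in polynomial time under a small-set expansion hypothesis. These results concern a single player. Our lower bounds are unconditional because they concern existence. Our first stage uses the $k$-support norm of Argyriou, Foygel and Srebro [2].

**Sparse Strategies in Games.** Sampling gives $\epsilon$-optimal strategies with support $O(\epsilon^{-2}\log d)$ in bounded matrix games [1, 13]. Arora et al. [3] used sampling to obtain approximate pure equilibria in enlarged network classes. Frank–Wolfe methods for (1) have sparse iterates, but the rates of Gidel, Jebara and Lacoste-Julien [10] assume that curvature dominates the coupling between the players. Shapley–Folkman bounds on the duality gap of sparse programs depend on the rank of the data [4].

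**Discrepancy.** Reis and Rothvoss [16] sparsify convex combinations by repeated halving. Together with Spencer's partial coloring for unit vectors [18], that method gives the bilinear case of Theorem 1, which we do not claim as new. We also borrow three devices:

- partial coloring by a random linear objective, from Eldan and Singh [9];
- a regularized maximum as a potential, as in Pesenti and Vladu [15];
- counting free coordinates by a divergence, in the manner of Stein [19].

The new step is a curvature bound, Lemma 5, that makes partial coloring work for a nonlinear payoff.

### 1.2 Organization of the paper

Section 2 describes the algorithm. Section 3 states the conditions and results, and derives the upper bounds from four lemmas. Section 4 gives applications, Section 5 contains the remaining proofs, and Section 6 concludes.

## 2 Halving With Random Tilts

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^d$ and $F=(\nabla_xf,-\nabla_yf)$. The norm $\|\cdot\|$ is Euclidean. The constants $\mu\ge0$ and $L>0$ are defined in Section 3.1.

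The first stage finds a dense pair $\hat z=(\hat x,\hat y)$ by solving a regularized game (Lemma 8). The second stage, HRT, thins each strategy separately. We describe it for $x$. For $y$, it is run on $-f$ with the roles exchanged.

HRT receives a set $J\subseteq\mathrm{supp}(\hat x)$ of coordinates that may move, a target $k\ge8$, and a parameter $\nu\in(0,L]$. If $|J|\le k$, it returns $\hat x$. Otherwise, after reflecting coordinates, assume $\hat x_J>0$. Let $m=\|\hat x_J\|_1$ and $g=\nabla_xf(\hat z)$. All iterates lie in
$$\mathcal D=\{x:\ x_i=\hat x_i\text{ for }i\notin J,\ \ x_J\ge0,\ \ \|x_J\|_1=m\}.$$

The potential is the payoff of a penalized opponent. Put
$$\theta=2^{10}m/k,\qquad\omega(t)=L\theta\big(\sqrt{t^2+\theta^2}-\theta\big),\qquad\Omega(y)=\sum_j\omega(y_j-\hat y_j),$$
$$\psi(x,y)=f(z)-f(\hat z)-\langle\nabla f(\hat z),z-\hat z\rangle+\frac\nu2\|x-\hat x\|^2+\frac{\mu-\nu}2\|y-\hat y\|^2-\Omega(y),$$
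$$\Phi(x)=\max_{y\in\mathcal Y}\psi(x,y).$$
The penalty is cheap, since $\Omega(y)\le L\theta\|y-\hat y\|_1$. Yet it has curvature of order $L$ in every coordinate that the opponent moves by at most $\theta$. While $\Phi$ is small, few coordinates move further, so $\Phi$ behaves like an $O(L)$-smooth function outside a few directions.

**Algorithm 1: HRT.** Set $x=\hat x$, and let $N$ be the least number of the form $2^jk$ with $N\ge|J|$. While $N>k$, perform the following pass.

1. Set $a=16m/N$, $\lambda=2^{14}Lm/N$, $\eta=\nu m/(LN)$ and $I=\{i\in J:0<x_i<a\}$. Let
$$\mathcal P=\{r\in\mathcal D:\ r_i=x_i\text{ for }i\notin I,\ \ r_i\le a\text{ for }i\in I,\ \ \langle g,r-x\rangle=0\}.$$
2. Draw $\xi$ uniformly from $[0,\lambda]^I$. Compute $\tilde r\in\mathcal P$ within ℓ₁ distance $\eta$ of
$$r(\xi)=\arg\min_{r\in\mathcal P}\ \Phi(r)-\langle\xi,r_I\rangle.$$
3. Let $E$ index the nonzero entries of $\tilde r_J$ other than its $N/2-1$ largest. If $\|\tilde r_E\|_1>\eta$, return to step 2.
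4. Move all the mass of $\tilde r_E$ to one coordinate of $E$ with smallest $g_i$. Call the result $x$, and replace $N$ by $N/2$.

Output $x$.

## 3 Theoretical Result

### 3.1 Regularity Conditions

**Domains (D).** Each of $\mathcal X$ and $\mathcal Y$ is the whole space, the nonnegative orthant, the probability simplex, or an ℓ₁ ball centered at zero. In each case $\mathcal D\subseteq\mathcal X$.

**Convexity and Concavity (CC).** The function $f$ is twice continuously differentiable near $\mathcal Z$. On $\mathcal Z$, we have $\nabla^2_{xx}f\succeq\mu I$ and $\nabla^2_{yy}f\preceq-\mu I$ for some $\mu\ge0$.

**Coordinatewise Smoothness (CS).** On $\mathcal Z$, for all $i$ and $j$,
$$\partial^2_{x_i}f\le L,\qquad\|\nabla_y\partial_{x_i}f\|\le L,\tag{3}$$
$$-\partial^2_{y_j}f\le L,\qquad\|\nabla_x\partial_{y_j}f\|\le L.$$

These conditions bound every entry of the Hessian by $L$ in absolute value. Hence $\nabla f$ is $\bar L$-Lipschitz on $\mathcal Z$ for some $\bar L\in[L,dL]$. The usual assumption $\|\nabla^2f\|_{\rm op}\le L$ implies (CS) with $\bar L=L$. When $\mu>0$, write $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$.

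We count evaluations of $\nabla f$. The other operations are projections and proximal steps that do not involve $f$.

### 3.2 Main Result

Throughout, $C_0=2^{15}$. We have not optimized this constant.

**Theorem 1.** *Assume (D), (CC) with $\mu=0$, and (CS). Suppose $\mathcal X$ and $\mathcal Y$ lie in the ℓ₁ balls of radius $B$ about zero. For every $8\le k\le d$ there is $(x,y)\in\mathcal X_k\times\mathcal Y_k$ with*
$$\mathrm{gap}(x,y)\le(6C_0+11)\,\frac{LB^2}k.$$
*It can be found with $O((k\bar L/L)\log^2d)$ gradients in expectation.*

Under strong convexity and concavity, the sparsity no longer depends on the accuracy.

**Theorem 2.** *Assume (D), (CC) with $\mu>0$, and (CS). Let $s\ge1$ and $K=s+\lceil12C_0\kappa s\rceil$. There is $(x,y)\in\mathcal X_K\times\mathcal Y_K$ with $\mathrm{gap}_s(x,y)\le0$. In particular, (2) holds.*

*Given $z_0\in\mathcal X_s\times\mathcal Y_s$ and $\epsilon>0$, a pair in $\mathcal X_K\times\mathcal Y_K$ with $\mathrm{gap}_s\le\epsilon$ can be found with*
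$$O\Big(\bar\kappa\log\Big(2+\frac{\|F(z_0)\|^2}{\mu\epsilon}\Big)+\bar\kappa\log^2(d\bar\kappa)\Big)$$
*gradients in expectation.*

In both theorems only the running time is random. The output always has the stated sparsity and gap. Both sparsity bounds are optimal, even for quadratic games.

**Theorem 3.** *There are quadratic games satisfying (D), (CC) and $\|\nabla^2f\|_{\rm op}\le L$ with the following properties.*

*(a) For any $k$, the domains are simplices and every $k$-sparse pair has gap at least $L/k$.*

*(b) For any $\kappa>1$ and $s\le K<\kappa s$, inequality (2) fails.*

For matrices, let $\|\cdot\|$ be the Frobenius norm, and let $\mathcal X_s$ and $\mathcal Y_s$ be the feasible matrices of rank at most $s$.

**Theorem 4.** *Consider games on matrices satisfying (CC) and $\|\nabla^2f\|_{\rm op}\le L$.*

*(a) On nuclear norm balls of radius $B$, some pair of rank at most $k$ has gap at most $5LB^2/\sqrt k$. For some bilinear game, every such pair has gap at least $LB^2/(2\sqrt k)$.*

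*(b) On the whole space with $\mu>0$, inequality (2) holds for $K=s+\lceil6\kappa^2s\rceil$. For every $K<(\kappa^2-1)s$, it fails for some quadratic game.*

### 3.3 Proof of Theorems 1 and 2

We use four lemmas, proved in Section 5. The first three need only the half (3) of (CS), apart from the gradient count. We begin with the curvature of the potential.

**Lemma 5.** *The function $\Phi$ is $\nu$-strongly convex on $\mathcal D$, and $\Phi(\hat x)=0$. It is $(6L^2m/\nu)$-Lipschitz on $\mathcal D$ in the ℓ₁ norm.*

*Moreover, for each $x\in\mathcal D$ there are a subspace $W$ of codimension at most $4\Phi(x)/(L\theta^2)$ and a matrix $H\succeq0$ with diagonal entries at most $5L$ such that*
$$\Phi(x+t\delta)+\Phi(x-t\delta)-2\Phi(x)\le t^2\,\delta^\top H\delta+o(t^2)\tag{4}$$
*for every $\delta\in W$ with $x\pm t\delta\in\mathcal D$ for small $t$.*

The next lemma shows that a random tilt drives many coordinates to zero.

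**Lemma 6.** *Suppose a pass starts with $x\in\mathcal D$, $\|x_J\|_0\le N$ and $\Phi(x)\le C_0Lm^2/N$. Then $\Phi(r(\xi))\le\Phi(x)+\lambda m$ for every $\xi\in[0,\lambda]^I$. With probability at least $1/2$, we also have $\|r(\xi)_J\|_0\le N/2-1$.*

The costs of successive passes form a geometric series, which gives the guarantee for HRT.

**Lemma 7.** *HRT returns $x\in\mathcal X$ that agrees with $\hat x$ outside $J$ and has $\|x_J\|_0\le k$. For all $y'\in\mathcal Y$,*
$$f(x,y')\le f(\hat z)+\langle\nabla_yf(\hat z),y'-\hat y\rangle-\frac{\mu-\nu}2\|y'-\hat y\|^2+\frac{C_0Lm}k\big(m+\|y'-\hat y\|_1\big).$$
*It uses $O((\bar L/\nu)\log^2(dL/\nu))$ gradients in expectation.*

The last lemma supplies the starting point. Let $\mathrm{tail}_s(x)$ be the ℓ₁ norm of $x$ outside its $s$ largest magnitudes.

**Lemma 8.** *(a) In the setting of Theorem 1, $O((k\bar L/L)\log d)$ gradients suffice to find $\hat z\in\mathcal Z$ with $\langle F(\hat z),\hat z-z'\rangle\le7LB^2/k$ for all $z'\in\mathcal Z$.*

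*(b) In the setting of Theorem 2, for each $\tau\ge0$ there is $\hat z\in\mathcal Z$ such that, for all $z'\in\mathcal X_s\times\mathcal Y_s$,*
$$\langle F(\hat z),\hat z-z'\rangle\le\frac\mu4\|z'-\hat z\|^2+\tau\|z'-\hat z\|-\frac\mu{4s}\big(\mathrm{tail}_s(\hat x)^2+\mathrm{tail}_s(\hat y)^2\big).$$
*For $\tau>0$, it can be found with $O(\bar\kappa\log(2+\bar\kappa\|F(z_0)\|/\tau))$ gradients. The same inequality holds for matrices, with singular values in place of magnitudes.*

We now combine the lemmas. Run HRT for both players from the same $\hat z$, with masses $m_1$ and $m_2$. Write $\bar m^2=m_1^2+m_2^2$ and $\rho=\|z'-\hat z\|$. Adding the two instances of Lemma 7 gives
$$f(x,y')-f(x',y)\le\langle F(\hat z),\hat z-z'\rangle-\frac{\mu-\nu}2\rho^2+\frac{C_0L}k\Big[\bar m^2+m_1\|y'-\hat y\|_1+m_2\|x'-\hat x\|_1\Big].\tag{5}$$

For Theorem 1, take $\hat z$ from Lemma 8(a), let $J$ be the whole support, and set $\nu=L/k$. Then $\rho^2\le8B^2$, and the bracket is at most $6B^2$. So the right side of (5) is at most $(7+4+6C_0)LB^2/k$.

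For Theorem 2, take $\hat z$ from Lemma 8(b). Let $J$ be the support with its $s$ largest magnitudes removed, so that $m_1=\mathrm{tail}_s(\hat x)$ and $m_2=\mathrm{tail}_s(\hat y)$. Set $\nu=\mu/4$ and $k=\lceil12C_0\kappa s\rceil$.

If $y'$ is $s$-sparse, then $\|y'-\hat y\|_1\le\sqrt{2s}\,\|y'-\hat y\|+m_2$, and likewise for $x'$. The bracket is therefore at most
$$2\bar m^2+\sqrt{2s}\,\bar m\rho\le3\bar m^2+s\rho^2/2.$$
Since $C_0L/k\le\mu/(12s)$, the terms in $\bar m^2$ cancel against Lemma 8(b). What remains is
$$f(x,y')-f(x',y)\le\tau\rho+\Big(\frac14-\frac38+\frac1{24}\Big)\mu\rho^2=\tau\rho-\frac{\mu\rho^2}{12}\le\frac{3\tau^2}\mu.$$
Take $\tau=0$ for existence and $\tau=\sqrt{\mu\epsilon/3}$ for the algorithm. The gradient counts follow from Lemmas 7 and 8. ∎

## 4 Applications

### 4.1 Worst-case Multi-task Learning

Suppose $T$ tasks share one predictor $x$ in the unit ℓ₁ ball. Their risks $\ell_1,\dots,\ell_T$ are convex and twice continuously differentiable. The worst-task risk is nonsmooth, but it can still be approximated at the smooth rate.

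**Corollary 9.** *Suppose $\partial_i^2\ell_j\le L$ and $\sum_j(\partial_i\ell_j)^2\le L^2$ on the ball, for all $i$ and $j$. For every $k\ge8$, some $k$-sparse $x$ in the ball satisfies*
$$\max_j\ell_j(x)\le\min_{\|x'\|_1\le1}\max_j\ell_j(x')+(3C_0+2)L/k.$$

*Proof.* Let $f(x,y)=\sum_jy_j\ell_j(x)$ with $y$ in the simplex. Then (3) holds. At a saddle point $\hat z$, the value $f(\hat z)$ is the minimax risk, and $\langle\nabla_yf(\hat z),y'-\hat y\rangle\le0$ for all feasible $y'$. Apply Lemma 7 with $\mu=0$, $\nu=L/k$ and $J=\mathrm{supp}(\hat x)$. ∎

For example, take logistic losses with features in $[-1,1]$, and suppose each feature occurs in at most $t$ tasks. Then $L=\sqrt t$ is admissible. The excess risk is $O(\sqrt t/k)$, whatever the numbers of tasks and features.

### 4.2 Policy Evaluation

The ridge-penalized projected Bellman error is the maximum over $y$ of
$$f(x,y)=\frac\mu2\|x\|^2+y^\top(b-Ax)-\frac12y^\top\Sigma y,$$
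where $Ax=b$ is the temporal difference system and $\Sigma$ is the feature second moment matrix [8]. Let $R_s(x)=\max_{\|y\|_0\le s}f(x,y)$ be the error detectable with $s$ test features.

**Corollary 10.** *Suppose $\Sigma\succeq\mu I$ with $\mu>0$. Let $L$ bound the diagonal of $\Sigma$ and the Euclidean norms of the rows and columns of $A$. With $K$ as in Theorem 2, one can compute $K$-sparse $x$ and $y$ such that*
$$R_s(x)-\epsilon\le\min_{\|x'\|_0\le s}f(x',y)\le\min_{\|x'\|_0\le s}R_K(x').$$

This is Theorem 2 applied to $f$. It yields a sparse value function, together with a single sparse test function that certifies a lower bound for every $s$-sparse competitor.

## 5 Technical Proofs

We use the standard linear rate of the extragradient method (see, for example, [20]) in its proximal form. Let $h$ be a finite convex function plus the indicator of a closed convex set. Let $G$ be $\nu$-strongly monotone and $M$-Lipschitz on that set. Then $0\in G(z^\circ)+\partial h(z^\circ)$ has a unique solution. With $\gamma=1/(2M)$, put
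$$\bar z=\mathrm{prox}_{\gamma h}(z-\gamma G(z)),\qquad z^+=\mathrm{prox}_{\gamma h}(z-\gamma G(\bar z)).$$
Add the optimality inequality of $\bar z$, tested at $z^+$, to that of $z^+$, tested at $z^\circ$. Strong monotonicity and Young's inequality give
$$\|z^+-z^\circ\|^2\le\|z-z^\circ\|^2-\frac34\|z-\bar z\|^2-\frac\nu M\|\bar z-z^\circ\|^2\le\Big(1-\frac\nu{4M}\Big)\|z-z^\circ\|^2.\tag{6}$$
The residual $e=2M(z-\bar z)+G(\bar z)-G(z)$ lies in $G(\bar z)+\partial h(\bar z)$. By (6), $\|e\|\le3M\|z-\bar z\|\le4M\|z-z^\circ\|$.

### 5.1 Proof of Lemma 5

The function $\psi$ is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$. So $\Phi$ is $\nu$-strongly convex, and the maximizer $y(x)$ is unique. Since $\psi$ and $\nabla\psi$ vanish at $\hat z$, we have $y(\hat x)=\hat y$, $\Phi(\hat x)=0$ and $\psi(x,\hat y)\ge0$.

Add the optimality conditions of $y(x)$ and $y(x')$. Strong concavity and (3) give
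$$\nu\|y(x')-y(x)\|\le\|\nabla_y\psi(x',y(x))-\nabla_y\psi(x,y(x))\|\le L\|x'-x\|_1.\tag{7}$$
For $x'\in\mathcal D$ we have $\|x'-\hat x\|_1\le2m$. Integrating the Hessian from $\hat z$ gives
$$|\partial_{x_i}\psi(x',y(x'))|\le(L+\nu)\,2m+L\cdot\frac{2Lm}\nu\le\frac{6L^2m}\nu.$$
By convexity, $\Phi(x')-\Phi(x)\le\langle\nabla_x\psi(x',y(x')),x'-x\rangle$. This proves the Lipschitz bound.

Now fix $x$, and write $y=y(x)$ and $w=y-\hat y$. Call $j$ *heavy* if $|w_j|>\theta$, and *light* otherwise.

We first count the heavy coordinates. The function $c=\psi(x,\cdot)+\Omega$ is concave, and optimality of $y$ gives $\langle\nabla c(y),w\rangle\ge\langle\nabla\Omega(y),w\rangle$. Therefore
$$0\le c(\hat y)\le c(y)-\langle\nabla c(y),w\rangle\le\Phi(x)-\sum_j\big(w_j\omega'(w_j)-\omega(w_j)\big).$$
A direct calculation gives
$$t\omega'(t)-\omega(t)=L\theta^2\Big(1-\frac\theta{\sqrt{t^2+\theta^2}}\Big),\qquad\omega''(t)=\frac{L\theta^3}{(t^2+\theta^2)^{3/2}}.$$
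The first expression is nonnegative, and it exceeds $L\theta^2/4$ when $|t|>\theta$. Hence at most $4\Phi(x)/(L\theta^2)$ coordinates are heavy. On light coordinates, $\omega''(w_j)\ge L/3$.

Let $\Gamma=\nabla^2_{yx}f(x,y)$, and define
$$W=\{\delta:(\Gamma\delta)_j=0\text{ for all heavy }j\},\qquad H=\nabla^2_{xx}f(x,y)+\nu I+\frac3L\Gamma^\top\Gamma.$$
Then $W$ has the stated codimension. By (3), the diagonal entries of $H$ are at most $L+\nu+3L\le5L$.

Take $\delta$ as in the lemma, and let $v=y(x+t\delta)-y$. By (7), $\|v\|=O(|t|)$. Optimality of $y$ gives $\langle\nabla_y\psi(x,y),v\rangle\le0$. Also $\nabla^2_{yy}\psi(x,y)\preceq-\mathrm{diag}(\omega''(w_j))$. A second-order expansion of $\psi$ at $(x,y)$ therefore gives
$$\Phi(x+t\delta)\le\Phi(x)+t\langle\nabla_x\psi,\delta\rangle+\frac{t^2}2\delta^\top\nabla^2_{xx}\psi\,\delta+\sum_{j\text{ light}}\Big(tv_j(\Gamma\delta)_j-\frac L6v_j^2\Big)+o(t^2).$$
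Each summand is at most $3t^2(\Gamma\delta)_j^2/(2L)$. Adding the inequalities for $t$ and $-t$ proves (4). ∎

### 5.2 Proof of Lemma 6

Since $x\in\mathcal P$ and $\xi\ge0$,
$$\Phi(r(\xi))\le\Phi(x)+\langle\xi,r(\xi)_I-x_I\rangle\le\Phi(x)+\lambda m.$$
During a pass $N\ge2k$, so the right side is at most $C_0Lm^2/k$. Thus the subspace $W$ given by Lemma 5 at $r(\xi)$ has codimension at most
$$\frac{4C_0m^2}{k\theta^2}=\frac k8\le\frac N{16}.$$

Define $\Psi(\xi)=\max_{r\in\mathcal P}\{\langle\xi,r_I\rangle-\Phi(r)\}$ on $\mathbb R^I$. Since $\Phi$ is strongly convex, $\Psi$ is convex and differentiable, with Lipschitz gradient $r(\xi)_I$. By Rademacher's theorem, this gradient has a Jacobian $U(\xi)$ almost everywhere. By convexity, $\delta^\top U\delta\ge0$ for all $\delta$. We bound the trace of $U$ from both sides.

For the upper bound, fix all coordinates of $\xi$ except $\xi_i$. The function $r_i$ is Lipschitz in $\xi_i$ and takes values in $[0,a]$. Its derivative therefore has average at most $a/\lambda$ over $[0,\lambda]$. Hence
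$$\mathbb E\,\mathrm{tr}\,U\le\frac{Na}\lambda=\frac N{2^{10}L}.\tag{8}$$

For the lower bound, fix $\xi\in[0,\lambda]^I$ at which $U$ exists, and write $r=r(\xi)$. Let $S=\{i\in I:0<r_i<a\}$. Let $W'$ consist of the vectors in $W$ that are supported on $S$ and orthogonal to both $\mathbf 1$ and $g$. Then
$$\dim W'\ge n:=\big(|S|-2-N/16\big)_+.$$
Let $\delta\in W'$ be a unit vector, and put $\alpha=1/(64L)$. For small $t$, both points $r\pm t\alpha\delta$ lie in $\mathcal P$. Use them as candidates in the maxima defining $\Psi(\xi\pm t\delta)$. By (4),
$$\Psi(\xi+t\delta)+\Psi(\xi-t\delta)-2\Psi(\xi)\ge2t^2\alpha-t^2\alpha^2\,\delta^\top H\delta-o(t^2).$$
The left side equals $t^2\delta^\top U\delta+o(t^2)$. Hence $\delta^\top U\delta\ge2\alpha-\alpha^2\delta^\top H\delta$.

Sum this over an orthonormal basis of $W'$. The terms $\delta^\top H\delta$ add up to at most $\sum_{i\in S}H_{ii}\le5LN$, because $H\succeq0$. The remaining directions contribute nonnegatively to the trace, so
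$$\mathrm{tr}\,U\ge2\alpha n-5\alpha^2LN.$$
Together with (8), this gives $\mathbb En\le N/32+5N/128=9N/128$. By Markov's inequality, $n\le9N/64$ with probability at least $1/2$.

Every nonzero coordinate of $r_J$ either belongs to $S$ or is at least $a$. At most $m/a=N/16$ coordinates are of the second kind. On the event above,
$$\|r_J\|_0\le\Big(\frac{9N}{64}+2+\frac N{16}\Big)+\frac N{16}=\frac{17N}{64}+2\le\frac N2-1,$$
since $N\ge16$. ∎

### 5.3 Proof of Lemma 7

If $|J|\le k$, the claim follows from (CC). Otherwise we show that the following hold before every pass and at termination:
$$x\in\mathcal D,\qquad\|x_J\|_0\le N,\qquad\langle g,x-\hat x\rangle\le0,\qquad\Phi(x)\le C_0Lm^2/N.\tag{9}$$
They hold initially. Suppose they hold before a pass. If $\|r(\xi)_J\|_0\le N/2-1$, then $\|\tilde r_E\|_1\le\|\tilde r-r(\xi)\|_1\le\eta$. By Lemma 6, each draw is therefore accepted with probability at least $1/2$.

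Let $x^+$ be the result of any accepted draw. Step 4 preserves mass, does not increase $\langle g,\cdot\rangle$, and leaves at most $N/2$ nonzero coordinates in $J$. Also $\|x^+-r(\xi)\|_1\le3\eta$. Lemmas 5 and 6 give
$$\Phi(x^+)\le\Phi(x)+\lambda m+\frac{18Lm^2}N\le\frac{2C_0Lm^2}N.$$
This is (9) for $N/2$.

At termination $N=k$, so $\psi(x,y')\le C_0Lm^2/k$ for all $y'\in\mathcal Y$. Substitute the definition of $\psi$, and use $\langle g,x-\hat x\rangle\le0$ and $\Omega(y')\le L\theta\|y'-\hat y\|_1$. This gives the stated inequality.

It remains to count gradients. Step 2 is the saddle problem for $\psi(r,y)-\langle\xi,r_I\rangle$ on $\mathcal P\times\mathcal Y$. Its operator is $\nu$-strongly monotone and $O(\bar L)$-Lipschitz. By (7), the point $(x,\hat y)$ is within $4Lm/\nu$ of the solution. Euclidean accuracy $\eta/\sqrt N$ suffices, and $N\le2d$. By (6), one draw costs $O((\bar L/\nu)\log(dL/\nu))$ gradients. There are $O(\log d)$ passes, each with at most two draws in expectation. ∎

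### 5.4 Proof of Lemma 8

(a) Let $\nu=L/k$ and $G(z)=F(z)+\nu z$, and let $h$ be the indicator of $\mathcal Z$. Run the extragradient method until a point $\hat z$ has residual $\|e\|\le\nu B$. Since $\bar L/\nu\le d^2$, this takes the stated number of gradients. For $z'\in\mathcal Z$,
$$\langle F(\hat z),\hat z-z'\rangle\le\langle e-\nu\hat z,\hat z-z'\rangle\le(1+\sqrt2)\nu B\cdot2\sqrt2B\le7\nu B^2.$$

(b) Let $\|v\|_{(s)}^2$ be the sum of the $s$ largest squared entries of $v$, padding with zeros if needed. The squared $s$-support norm [2] is the convex function
$$Q(x)=\sup_v\big\{2\langle v,x\rangle-\|v\|_{(s)}^2\big\}.$$
We claim that
$$Q(x)\le\|x\|^2\ \text{ if }\|x\|_0\le s,\qquad Q(x)\ge\|x\|^2+\mathrm{tail}_s(x)^2/s\ \text{ for all }x.\tag{10}$$
The first inequality follows from $\langle v,x\rangle\le\|v\|_{(s)}\|x\|$.

For the second, let $\sigma_1\ge\sigma_2\ge\cdots$ be the magnitudes of $x$, and let $m=\sum_{i>s}\sigma_i$. Choose $v$ with the signs of $x$ and magnitudes $\max(\sigma_i,\sigma_s)+m/s$. Then
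$$2\langle v,x\rangle-\|v\|_{(s)}^2=\sum_{i\le s}\sigma_i^2+2\sigma_sm+\frac{m^2}s\ge\|x\|^2+\frac{m^2}s.$$
For matrices, use von Neumann's trace inequality in the first argument. In the second, give $v$ the singular vectors of $x$.

Let $G(z)=F(z)-\mu z/2$, which is $(\mu/2)$-strongly monotone. Let $h(z)=\frac\mu4(Q(x)+Q(y))$ on $\mathcal Z$, and $+\infty$ elsewhere. If $e\in G(\hat z)+\partial h(\hat z)$, then
$$h(z')\ge h(\hat z)+\big\langle e-F(\hat z)+\tfrac\mu2\hat z,\ z'-\hat z\big\rangle.$$
Apply the first part of (10) to $z'$ and the second to $\hat z$. Completing the square gives the claimed inequality whenever $\|e\|\le\tau$. The exact solution $z^\circ$ gives the case $\tau=0$.

For the gradient count, use that case with $z'=z_0$. By strong monotonicity of $F$,
$$\mu\|z^\circ-z_0\|^2-\|F(z_0)\|\,\|z^\circ-z_0\|\le\langle F(z^\circ),z^\circ-z_0\rangle\le\frac\mu4\|z^\circ-z_0\|^2.$$
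So $\|z^\circ-z_0\|\le4\|F(z_0)\|/(3\mu)$, and (6) completes the proof. ∎

### 5.5 Proof of Theorem 3

(a) Take $f=L\langle x,y\rangle$ on two simplices in $\mathbb R^{k+1}$. For a $k$-sparse pair, the gap is $L(\max_ix_i-\min_jy_j)\ge L/k$.

(b) By scaling, take $\mu=1$. Put $\beta^2=\kappa^2-1$, and consider on $\mathbb R^{K+s}\times\mathbb R^{K+s}$ the game
$$f(x,y)=\tfrac12\|x\|^2-\langle\mathbf 1,x\rangle+\beta\langle x,y\rangle-\tfrac12\|y\|^2.$$
Its Hessian has operator norm $\kappa$.

Against a $K$-sparse $y$, play the indicator of $s$ coordinates outside its support. This shows that the right side of (2) is at most $-s/2$.

For a $K$-sparse $x$, we have $\|x\|_{(s)}^2\ge(s/K)\|x\|^2$. Hence
$$\max_{\|y\|_0\le s}f(x,y)\ge\frac12\Big(1+\frac{\beta^2s}K\Big)\|x\|^2-\sqrt K\,\|x\|\ge-\frac{K^2}{2(K+\beta^2s)}.$$
Since $s(K+\beta^2s)\ge\kappa^2s^2>K^2$, this exceeds $-s/2$. ∎

### 5.6 Proof of Theorem 4

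*Upper bounds.* Take a part $\sum_i\sigma_ia_ib_i^\top$ of the singular value decomposition of $\hat x$, with $\sum_i\sigma_i=m_1$. Replace it by the average of $k$ independent copies of $m_1a_ib_i^\top$, where $i$ has probability $\sigma_i/m_1$. Do the same for $\hat y$. The resulting pair $(x,y)=\hat z+u$ is feasible, with $\mathbb Eu=0$ and $\mathbb E\|u\|^2\le\bar m^2/k$.

Bound $f(x,\cdot)$ by strong concavity at $\hat y$ and $f(\cdot,y)$ by strong convexity at $\hat x$, and then use smoothness. With $\rho=\|z'-\hat z\|$,
$$f(x,y')-f(x',y)\le\langle F(\hat z),u\rangle+\langle F(\hat z),\hat z-z'\rangle+\frac L2\|u\|^2+L\|u\|\rho-\frac\mu2\rho^2.$$
In (a), let $\hat z$ be a saddle point and sample the whole decomposition. Then $\bar m^2\le2B^2$ and $\rho^2\le8B^2$. The expected gap is at most $LB^2/k+4LB^2/\sqrt k$.

In (b), take $\hat z$ from Lemma 8(b) with $\tau=0$, and sample all but the top $s$ terms. Maximizing over $\rho$ gives
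$$\mathbb E\,\mathrm{gap}_s\le\Big(\frac L2+\frac{L^2}\mu\Big)\frac{\bar m^2}k-\frac{\mu\bar m^2}{4s},$$
which is nonpositive for $k\ge6\kappa^2s$. In each case some outcome is no worse than the expectation.

*Lower bounds.* Let $X$ be $n\times n$ and $Y$ be $n^2\times n^2$. Let $\mathcal A(Y)$ be the first row of $Y$, reshaped to an $n\times n$ matrix. The map $\mathcal A$ has operator norm one. Every $Z$ equals $\mathcal A(Y)$ for some $Y$ of rank at most one whose nuclear and Frobenius norms are $\|Z\|$.

For (a), scale to $B=1$. Take $n=2k$ and $f=L\langle X-I/n,\mathcal A(Y)\rangle$. If $X$ has rank at most $k$, then $\max_Yf=L\|X-I/n\|\ge L/(2\sqrt k)$. For every $Y$, the choice $X=I/n$ shows $\min_Xf\le0$.

For (b), put $\beta^2=\kappa^2-1$ and
$$f=\tfrac12\|X\|^2+\beta\langle X-I,\mathcal A(Y)\rangle-\tfrac12\|Y\|^2.$$
Here $\mu=1$ and $L=\kappa$. If $X$ has rank at most $K$, a rank one response earns at least $\frac{\beta^2}2\|X-I\|^2\ge\frac{\beta^2}2(n-K)$.

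Against any $Y$, let $X$ be $\beta^2$ times the projection onto $s$ uniformly random coordinates. Then
$$\mathbb Ef(X,Y)\le\frac{\beta^4s}2+\frac{\beta^2n}2\Big(1-\frac{\beta^2s}n\Big)^2=\frac{\beta^2}2\Big(n-\beta^2s+\frac{\beta^4s^2}n\Big).$$
If $K<\beta^2s$ and $n$ is large, this is less than $\frac{\beta^2}2(n-K)$. So (2) fails. ∎

## 6 Conclusion

Smooth convex-concave games obey the same dimension-free sparsity bounds as smooth convex minimization. Support $k$ gives error of order $1/k$, and support of order $\kappa s$ competes exactly with support $s$. Both bounds are optimal and can be reached with gradients alone. For rank, the corresponding requirements grow quadratically in $1/\epsilon$ and in $\kappa$.

Three questions remain open. Our constant in Theorem 2 is large, while the lower bound has constant one. Our proof needs curvature on the whole domain, and we do not know whether curvature along sparse directions is enough. Finally, the potential $\Phi$ uses the zero-sum structure, so the argument does not cover general monotone games.
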